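\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\evict}{\mathit{evict}}

\title{On the Leak Ratio of Deterministic Cache Algorithms:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time of a program reveals how many cache misses it incurs. The
leak ratio compares how much two cache algorithms disclose in this way.
Ca\~nones, K\"opf and Reineke showed that, for deterministic algorithms over a
large enough memory, the leak ratio is symmetric up to a factor of two, and
that under finite control it is either bounded or linear in the length of the
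execution.

We give a short, self-contained proof of both results, for any memory with at
least as many blocks as the two caches have lines together. Symmetry follows
from a set inclusion and one padding step. The dichotomy follows by counting
the prefixes of a shortest trace, with no pumping. The argument also covers
eviction decisions that depend on the accessed block, which the original proof
of the dichotomy excludes.
\end{abstract}

\section{Introduction}

A cache miss takes much longer than a cache hit, so an adversary who times a
program learns something about its memory accesses. How much she learns depends
on the cache algorithm, and a designer may hope to pick one that is safer than
its rivals on all programs.

Ca\~nones, K\"opf and Reineke~\cite{CKR19} studied this question through the
\emph{leak ratio} $r_{P,Q}(l)$. This is the largest factor by which algorithm
$P$ can admit more timing observations than algorithm $Q$ on a program that
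makes $l$ accesses. Their setting is that of deterministic, initially empty
caches that load blocks on demand from a memory larger than both caches
together. Their main result has two parts:
\begin{itemize}
\item The ratios $r_{P,Q}$ and $r_{Q,P}$ are within a factor of two of each
other, so that neither algorithm is asymptotically safer.
\item If both algorithms have finitely many control states, then $r_{P,Q}(l)$
is in $\Theta(1)$ or in $\Theta(l)$.
\end{itemize}
The original proof first reduces sets of traces to pairs of traces, and pairs
to single traces. It then finds a cycle in a finite quotient of the cache
configurations and pumps it, renaming the blocks anew in each round.

In this paper we prove both parts in two steps. Each concerns $D(l)$, the
largest difference between the miss counts of $P$ and $Q$ on a trace of length
at most $l$.
\begin{enumerate}
\item We show directly that $D(l)+1\le r_{P,Q}(l)\le 2D(l)+1$. This requires no
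knowledge of the sets of traces that attain the leak ratio.
\item Under finite control, we consider a \emph{shortest} trace that attains a
given difference in misses. Along such a trace, each intermediate difference
occurs at most a constant number of times, since otherwise a piece could be cut
out. Hence $D$ is bounded or grows linearly.
\end{enumerate}
We reuse two devices from~\cite{CKR19}, padding a trace and renaming its
blocks, but rely on no result from there or elsewhere. Unlike the original
argument, the second step does not assume that eviction is independent of the
accessed block.

\paragraph{Organization of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:ratio} recall the model and the leak
ratio. Section~\ref{sec:main} states the two theorems, and
Sections~\ref{sec:single} and~\ref{sec:linear} prove them.
Section~\ref{sec:related} compares the proof with earlier work, and
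Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CKR19}. Let $B$ be a finite or infinite set of memory
\emph{blocks}. A \emph{trace} is a word $t\in B^*$, and $|t|$ is its length.

\begin{defi}
A \emph{cache algorithm} $P$ has a set $S_P$ of control states, an initial
state in $S_P$, a set $L_P=\{0,\dots,n_P-1\}$ of $n_P\ge1$ lines, and two
functions
\[
\tr_P\colon S_P\times L_P\to S_P,\qquad
\evict_P\colon S_P\times B\to S_P\times L_P .
\]
It has \emph{finite control} if $S_P$ is finite.
\end{defi}

A \emph{configuration} specifies a control state $s$ and, for each line, the
block it holds or the fact that it is empty. An access to a block $b$ that is
held in some line $j$ is a \emph{hit}, and only changes the state to
$\tr_P(s,j)$. An access to any other block $b$ is a \emph{miss}: if
$\evict_P(s,b)=(s',j)$, then the state becomes $s'$ and $b$ overwrites line
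$j$. Every run starts in the initial state with all lines empty. We write
$P(t)$ for the number of misses in the run on $t$.

Throughout the paper, $P$ and $Q$ are cache algorithms over $B$, and
\begin{equation}\label{eq:memory}
|B|\ \ge\ n:=n_P+n_Q .
\end{equation}
When both algorithms are run on the same trace, there are two ways of extending
it that affect them alike.
\begin{itemize}
\item Every nonempty trace can be extended by a \emph{common hit}, because its
last block is in both caches.
\item Every trace can be extended by a \emph{common miss}. Indeed, the caches
are empty or share a block, so together they hold at most $n-1$ distinct
blocks.
\end{itemize}

\section{Leak Ratio}\label{sec:ratio}

A program is modeled by the set $T\subseteq B^l$ of its possible traces. The
adversary sees the number of misses, so her possible observations under $P$
form the set $P(T)=\{P(t)\mid t\in T\}\subseteq\{0,\dots,l\}$.

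\begin{defi}[\cite{CKR19}]
The \emph{leak ratio} $r_{P,Q}(l)$ is the least real number $r$ such that
$|P(T)|\le r\cdot|Q(T)|$ for all $T\subseteq B^l$.
\end{defi}

We analyze the leak ratio through the difference in misses. Put
\[
\delta(t)=P(t)-Q(t),\qquad D(l)=\max_{|t|\le l}|\delta(t)| .
\]
The difference $\delta$ is zero on the empty trace and changes by at most one
per access, so $D(l)\le l$. Exchanging $P$ and $Q$ leaves $D$ unchanged.

\section{Characterizing the Leak Ratio}\label{sec:main}

We now state the results and comment on their hypotheses.

\subsection{Non-Dominance}

The first theorem corresponds to Theorems~4.1 and~6.3 of~\cite{CKR19}. It
allows infinitely many control states, and is proved in
Section~\ref{sec:single}.

\begin{thm}\label{thm:sym}
Let $P,Q$ be cache algorithms with $|B|\ge n_P+n_Q$. For all $l\in\NN$,
\[
r_{P,Q}(l)\le 2\,r_{Q,P}(l)-1 .
\]
In particular, $\mathcal{O}(r_{P,Q}(l))=\mathcal{O}(r_{Q,P}(l))$.
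\end{thm}

\subsection{Shapes of the Leak Ratio}

The second theorem corresponds to Theorems~4.3 and~7.4 of~\cite{CKR19}, and is
proved in Section~\ref{sec:linear}.

\begin{thm}\label{thm:gap}
Let $P,Q$ be cache algorithms with finite control and $|B|\ge n_P+n_Q$.
\begin{itemize}
\item If $|P(t)-Q(t)|$ is bounded on $B^*$, then $r_{P,Q}(l)\in\Theta(1)$.
\item Otherwise, $r_{P,Q}(l)\in\Theta(l)$.
\end{itemize}
\end{thm}

\subsection{Discussion}

The hypotheses are weaker than those used in~\cite{CKR19}, in two respects.
\begin{enumerate}
\item The original argument assumes $|B|>n_P+n_Q$; see the proof
of~\cite[Lemma~5.2]{CKR19}. We allow equality, and with one block fewer
Theorem~\ref{thm:sym} can fail. Let $P$ be FIFO with $|B|\ge2$ lines and let
$Q$ have one line. Then $P$ misses at most once per block, so $r_{P,Q}$ is
bounded. On the traces of length $l\ge2$ that use exactly two blocks, $P$
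always misses twice, while $Q$ attains every count from $2$ to $l$. Hence
$r_{Q,P}(l)\ge l-1$.

\item The original proof of the dichotomy assumes that $\evict(s,b)$ does not
depend on $b$. A footnote in~\cite[Section~7]{CKR19} adds, without proof, that
it would suffice for $\evict(s,b)$ to depend on $b$ only through its class in a
finite partition of $B$. We will see that finite control always supplies such a
partition. Thus Theorem~\ref{thm:gap} needs no condition on eviction, and
applies to set-associative and skewed-associative caches with finite control.
\end{enumerate}

\section{Leak Ratio from the Difference in Misses}\label{sec:single}

In this section we show that $D$ determines the leak ratio up to a factor of
two.

\begin{prop}\label{prop:sandwich}
For all $l\in\NN$, we have $D(l)+1\le r_{P,Q}(l)\le 2D(l)+1$.
\end{prop}

\begin{proof}
The upper bound holds because every $T\subseteq B^l$ satisfies
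\[
P(T)\subseteq Q(T)+\{-D(l),\dots,D(l)\}.
\]

For the lower bound, any singleton $T$ will do if $D(l)=0$. Otherwise choose
$t$ with $|t|\le l$ and $|\delta(t)|=D(l)$, and put $q=Q(t)\ge1$. Extend each
prefix $u$ of $t$ by $q-Q(u)$ common misses. The result is nonempty because
$q\ge 1$, and has length at most $l$ because $q-Q(u)\le|t|-|u|$. Extend it by
common hits to a trace $\hat u$ of length $l$. Then
\[
Q(\hat u)=q,\qquad P(\hat u)=q+\delta(u).
\]
As $u$ runs through the prefixes of $t$, the value $\delta(u)$ moves from $0$
to $\pm D(l)$ in steps of at most one. So the set $T$ of all $\hat u$ has
$|Q(T)|=1$ and $|P(T)|\ge D(l)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Since $D$ is the same for $(P,Q)$ and $(Q,P)$,
Proposition~\ref{prop:sandwich} gives
$r_{P,Q}(l)\le 2D(l)+1\le 2r_{Q,P}(l)-1$, and likewise with $P$ and $Q$
exchanged.
\end{proof}

\begin{exa}
Let $P$ be LRU and $Q$ be FIFO, each with two lines. The trace
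$t=\mathtt{abacbacba}$ from~\cite[Example~4.2]{CKR19} has $P(t)=8$ and
$Q(t)=5$. Padding its prefixes of lengths $0$, $5$, $7$ and $9$ gives
\[
\underline{\mathtt{abcdaaaaa}},\qquad
\mathtt{abacb}\underline{\mathtt{daaa}},\qquad
\mathtt{abacbac}\underline{\mathtt{dd}},\qquad
\mathtt{abacbacba},
\]
where the padding is underlined. FIFO misses five times on each of these
traces, while LRU misses $5$, $6$, $7$ and $8$ times.
\end{exa}

\section{A Linear Lower Bound from a Shortest Trace}\label{sec:linear}

In this section $P$ and $Q$ have finite control. Let $g(t)$ be the pair of
configurations that they reach on $t$. Our counting argument needs finitely
many such pairs, which we arrange by renaming blocks.

The \emph{type} of a block $b$ is the pair of functions
$(\evict_P(\cdot,b),\evict_Q(\cdot,b))$. These are functions between fixed
finite sets, so there are finitely many types. A \emph{renaming} is a
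permutation $\pi$ of $B$ that preserves types. It acts on traces block by
block.

\begin{lem}\label{lem:rename}
We have $\delta(\pi(t))=\delta(t)$ for all traces $t$ and renamings $\pi$.
Moreover, there is a finite set $K$ such that every trace $u$ has a renaming
$\pi_u$ with $g(\pi_u(u))\in K$.
\end{lem}

\begin{proof}
For either algorithm, the run on $\pi(t)$ is the run on $t$ with every block
$b$ replaced by $\pi(b)$. Indeed, this holds at the start and is preserved by
each access: $b$ is in line $j$ in one run exactly when $\pi(b)$ is in line $j$
in the other, $\tr$ sees only the state and the line, and $\evict$ treats $b$
and $\pi(b)$ alike. In particular, the miss counts agree.

Form a finite set $F$ by taking $n$ blocks of each type, or all blocks of that
type if there are fewer. Let $K$ be the finite set of pairs of configurations
that hold only blocks from $F$. The set $X$ of blocks held in $g(u)$ has at
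most $n$ elements, so $F$ has at least as many blocks of each type as $X$ does.
We can therefore let $\pi_u$ swap the blocks of $X\setminus F$ with distinct
blocks of the same types in $F\setminus X$. Then $\pi_u(X)\subseteq F$, and so
$g(\pi_u(u))\in K$.
\end{proof}

\begin{prop}\label{prop:count}
If $\delta$ is unbounded, then $l+1\le|K|\cdot(2D(l)+1)$ for all $l\in\NN$.
\end{prop}

\begin{proof}
Let $t$ be a shortest trace with $|\delta(t)|\ge l$. Note that $|t|\ge l$.
Label each prefix $u$ of $t$ with
\[
\bigl(g(\pi_u(u)),\ \delta(u)\bigr).
\]
Suppose that two prefixes $u,v$ with $|u|<|v|$ have the same label, and write
$t=vw$. Then $\pi_u(u)$ and $\pi_v(v)$ lead to the same configurations and, by
Lemma~\ref{lem:rename}, to the same difference in misses. Appending $\pi_v(w)$
to both gives
\[
\delta\bigl(\pi_u(u)\,\pi_v(w)\bigr)
=\delta\bigl(\pi_v(v)\,\pi_v(w)\bigr)
=\delta(\pi_v(t))=\delta(t).
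\]
The trace on the left is shorter than $t$, a contradiction.

Hence the $l+1$ prefixes of length at most $l$ have distinct labels. All of
these labels lie in $K\times\{-D(l),\dots,D(l)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If $|\delta|\le M$ on $B^*$, then $1\le r_{P,Q}(l)\le 2M+1$ by
Proposition~\ref{prop:sandwich}. Otherwise,
Propositions~\ref{prop:count} and~\ref{prop:sandwich} give
\[
\frac{l+1}{2|K|}\ \le\ D(l)+1\ \le\ r_{P,Q}(l)\ \le\ 2l+1 .\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

The model and both theorems are due to Ca\~nones, K\"opf and
Reineke~\cite{CKR19}, and theirs is the only earlier proof that we know.
Proposition~\ref{prop:sandwich} is essentially their Corollary~6.2, and the
padding of a prefix by common misses and hits comes from their Lemma~5.2. They
reach that corollary through an exact description of the leak ratio by a pair
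of traces (Proposition~5.1). This route requires interpolating between two
traces (Lemma~5.2), analyzing extremal sets (Lemma~5.4), and constructing a
partner for a given trace (Lemma~6.1). Here the upper bound is a set inclusion,
and the lower bound pads the prefixes of one trace. We neither need nor reprove
the exact description.

For the dichotomy, they show that pairs of configurations fall into finitely
many classes under renaming (Theorem~7.2). Lemma~\ref{lem:rename} is a version
of that observation with types added. They then locate a segment that changes
the difference in misses and returns to the same class, concatenate its images
under the powers of a renaming, and track configurations and miss counts along
the resulting traces by induction (Theorem~7.3). Proposition~\ref{prop:count}
replaces this construction by a single cut, and gives a bound for every length
at once.

Renaming goes back further. Reineke and Grund~\cite{RG08} use a finite quotient
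of pairs of cache states to compute relative competitive ratios, and invariance
under permutations of the alphabet is a basic property of the finite-memory
automata of Kaminski and Francez~\cite{KF94}. The difference in misses is
studied as a measure of performance by Dorrigiv, L\'opez-Ortiz and
Munro~\cite{DLM09}.

Finally, it is folklore that a shortest run of a counter automaton repeats no
pair of state and counter value; see~\cite{CCHPW} for much finer results on
such runs. Proposition~\ref{prop:count} applies this principle with $\delta$ as
the counter. Its conclusion resembles the theorem of Morse and
Hedlund~\cite{MH38} that the subword complexity of an infinite word is bounded
or at least linear.

\section{Conclusions}\label{sec:concl}

For deterministic caches with $|B|\ge n_P+n_Q$, both leak ratios lie between
$D+1$ and $2D+1$, so neither algorithm dominates the other asymptotically.
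Under finite control, a shortest trace passes through each difference in misses
at most $|K|$ times, so $D$ is bounded or linear. These two facts yield the
characterization of Ca\~nones, K\"opf and Reineke, with no restriction on how
eviction depends on the accessed block.

\begin{thebibliography}{9}

\bibitem{CKR19}
P.~Ca\~nones, B.~K\"opf, and J.~Reineke.
On the incomparability of cache algorithms in terms of timing leakage.
\emph{Logical Methods in Computer Science}, 15(1):21:1--21:19, 2019.
arXiv:1807.01240.

\bibitem{CCHPW}
D.~Chistikov, W.~Czerwi\'nski, P.~Hofman, M.~Pilipczuk, and M.~Wehar.
Shortest paths in one-counter systems.
In \emph{FoSSaCS}, 2016. arXiv:1510.05460.

\bibitem{DLM09}
R.~Dorrigiv, A.~L\'opez-Ortiz, and J.~I. Munro.
On the relative dominance of paging algorithms.
\emph{Theoretical Computer Science}, 410:3694--3701, 2009.

\bibitem{KF94}
M.~Kaminski and N.~Francez.
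Finite-memory automata.
\emph{Theoretical Computer Science}, 134(2):329--363, 1994.

\bibitem{MH38}
M.~Morse and G.~A. Hedlund.
Symbolic dynamics.
\emph{American Journal of Mathematics}, 60(4):815--866, 1938.

\bibitem{RG08}
J.~Reineke and D.~Grund.
Relative competitive analysis of cache replacement policies.
In \emph{LCTES}, 2008.

\end{thebibliography}

\end{document}
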